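# Inverse-Free Nash–Moser Iteration in Hilbert Scales: Convergence and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Methods of Ulm and Moser type replace the inverse in Newton's method by products of linear operators. We study them for equations in Hilbert scales whose linearization can be solved only with a loss of $\tau$ derivatives. We show that the third-order method of Argyros, Shakhno and Yarmola converges if, at $O(\log k)$ of its first $k$ steps, the approximate inverse is reset to a smoothed adjoint of the derivative. No linear equation is solved, even at the start. Convergence is proved in two settings. The first assumes a Lipschitz derivative, a nearby sufficiently smooth solution, and an a priori estimate at that solution only. The second assumes tame Nash–Moser estimates, an approximate right inverse and a small initial residual. Accuracy $\varepsilon$ costs $O((\tau/s)\log(1/\varepsilon))$ operations at Sobolev regularity $s\ge20\tau$. In the first setting, it costs $O((1+\gamma\tau)\log\log(1/\varepsilon))$ operations for a solution of Gevrey class $\gamma$. Both bounds are worst-case optimal, up to an absolute factor, among computations built from evaluations, products, adjoints, smoothing and linear combinations. If adjoints are excluded, there is a problem satisfying all our hypotheses on which no such computation converges to the solution.

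**Keywords:** nonlinear equation; approximation of inverse operator; loss of derivatives; small divisors; Nash–Moser theorem; order of convergence; lower bound

**MSC:** 65J15; 47J07; 58C15; 65Y20

## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces, $D$ the open unit ball of $X$, and $F:D\to Y$ a Fréchet differentiable operator. Starting from $x_0=0$, we seek a solution $p$ of

$$F(x)=0. \tag{1}$$

Newton's method solves a linear equation at each step. Ulm [2] avoided this by improving an approximate inverse together with the iterate:

$$x_{k+1}=x_k-A_kF(x_k),\qquad A_{k+1}=A_k(2I-F'(x_{k+1})A_k). \tag{2}$$

This idea has semilocal convergence (SLC) theories [4–6], parallel versions [7] and versions of higher order [8,9]. Argyros, Shakhno and Yarmola [1] proved local convergence (LC) of order three for

$$\begin{aligned}
y_k&=x_k-A_kF(x_k),\\
x_{k+1}&=y_k-A_kF(y_k),\\
B_k&=A_k(2I-F'(x_{k+1})A_k),\\
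A_{k+1}&=B_k(2I-F'(x_{k+1})B_k),\qquad k\ge0.
\end{aligned}\tag{3}$$

They recommend it for problems in which inversion is hard or impossible.

The general convergence theorems for these methods assume, or imply, that the derivative has a bounded inverse. Yet Moser [3] proposed his version of Equation (2) in connection with small divisors, where the inverse loses derivatives and is unbounded. Hald [4] applied the method to one such problem. We know of no general theorem for inverse-free methods under Nash–Moser hypotheses. The standard schemes [10–13] apply an exact or approximate right inverse, which must be supplied at each new iterate. The schemes of Berti, Bolle and Procesi [14] and of Ekeland and Séré [15] rely on right inverses of Galerkin operators.

We determine whether inversion can be avoided in this setting, and at what cost.

Each of $X$ and $Y$ is given a self-adjoint operator $\Lambda\ge I$, for example $(I-\Delta)^{1/2}$. Put $\|x\|_s=\|\Lambda^sx\|$, and let $X_s$, $Y_s$ be the corresponding spaces. Let $P_N$ be the spectral projection of $\Lambda$ for $[1,N]$. A vector in the range of some $P_N$ is called *band-limited*. For a loss $\tau>0$ and an integer $n\ge1$, set

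$$M_i=3^{n2^i},\qquad N_i=M_i^{1/\tau},\qquad k_i=5n(2^i-1),\qquad i\ge0. \tag{4}$$

We run Equation (3) with one change. At $k=k_i$, the operator $A_k$ is *reset* to $F'(x_k)^*$ multiplied on both sides by explicit functions of $\Lambda$. The simplest reset is

$$A_{k_i}=M_i^{-1}P_{N_i}F'(x_{k_i})^*. \tag{5}$$

The steps $k_i\le k<k_{i+1}$ form the $i$th *cycle*, and $3^{k_{i+1}-k_i}=M_i^5$. Replacing $\Lambda$ by a power of itself rescales $\tau$ and all regularity indices by one factor. We may therefore fix the value of $\tau$ in each proof.

Our results are as follows.

- Near a sufficiently smooth solution, a bounded Lipschitz derivative and an estimate with loss at $p$ alone give convergence. The R-order exceeds one if $p$ is Gevrey or analytic (Theorem 1).
- Under tame Nash–Moser hypotheses with a small residual, a weighted reset gives convergence to a solution. Neither existence nor uniqueness is assumed (Theorem 2).
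- In the model of Section 4, no method without adjoints converges on all these problems, even if it is given $F'(x_0)^{-1}$ (Theorem 3).
- In the same model, our worst-case operation counts are optimal up to an absolute factor. In particular, infinite smoothness does not suffice for any R-order above one at bounded cost per step (Theorem 4 and Corollary 1).

Several ingredients are borrowed. Starting the Schulz iteration from a multiple of the adjoint is classical [16]. Successive Galerkin problems appear in [14,15], and rectangular truncations with norms combining two levels of regularity appear in [15]. For ill-posed equations, Ramm and Smirnova [17] update a regularized inverse in continuous time under a source condition. A multilevel steepest descent method under stability estimates is studied in [18]. Our lower bounds adapt degree doubling [19], banded worst-case examples [20], and the device of moving an obstruction to infinity [21]. The existence of solutions under tame hypotheses is well known, and [13,15] need much less regularity when an exact right inverse is available. Our contribution concerns inverse-free computation and its cost.

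Sections 2 and 3 treat LC and SLC. Section 4 proves the lower bounds, and Section 5 gives two applications. Arithmetic is exact throughout.

## 2. LC Study for the Method in Equations (3) and (5)

We say that the R-order is at least $q>1$ if $\limsup_k\|x_k-p\|^{1/q^k}<1$.

**Theorem 1.** *Assume that, for some $C\ge1$:*

*(1) For all $x,\tilde x\in D$,*
$$\|F'(x)\|\le C,\qquad \|F'(x)-F'(\tilde x)\|\le C\|x-\tilde x\|.$$

*(2) Equation (1) has a solution $p$ at which*
$$\|v\|_{-\tau}\le C\|F'(p)v\|,\qquad v\in X. \tag{6}$$

*(3) $3^n\ge(10C)^6$, $\ \|p\|\le3^{-6n}$ and $\|p\|_{14\tau}\le1$.*

*Then the method in Equations (3) and (5) is well defined and converges to $p$. With $\omega(N)=\|(I-P_N)p\|$,*

$$\|x_k-p\|\le\sup_{M\ge3^{k/20}}M^5\big(\omega(M^{1/\tau})+e^{-M}\big),\qquad k\ge5n. \tag{7}$$

*In particular, if $p\in X_s$ with $s\ge14\tau$, the error is $O(3^{-k(s-5\tau)/(20\tau)})$. If*

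$$\omega(N)=O(\exp(-aN^{1/\gamma}))\quad\text{for some }a,\gamma>0, \tag{8}$$

*the R-order is at least $3^{1/(20\max\{1,\gamma\tau\})}$.*

Equation (8) is the Gevrey condition, and $\gamma=1$ is the analytic case. The method does not depend on $s$ or $\gamma$. No invertibility is assumed at points other than $p$, and $F'(p)$ need not be onto.

The proof uses two lemmas. The first is a form of the cubic estimate of [1] that allows the initial inverse error to be arbitrarily close to one.

**Lemma 1.** *Let $G$ map a neighborhood of the ball $\|x-z\|\le R$ of a Banach space differentiably into that space. Suppose that $G(z)=0$ and $\|G'(x)-I\|\le\ell\|x-z\|$ on the ball. Let $x_0$ be any point of the ball, and suppose that*
$$q=\|I-A_0\|+4\ell\|x_0-z\|<1.$$
*Then the iterates $x_k,y_k$ of Equation (3) for $G$ stay in the ball, and $\|x_k-z\|\le q^{3^k-1}\|x_0-z\|$.*

**Proof.** Put $a_k=\|I-A_k\|$, $h_k=\ell\|x_k-z\|$ and $q_k=a_k+4h_k$. Suppose that $q_k<1$, and let $b=a_k+2h_k$. Since $\|A_k\|\le2$ and $\|G(w)-(w-z)\|\le\frac\ell2\|w-z\|^2$, we have
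$$\|w-A_kG(w)-z\|\le(a_k+\ell\|w-z\|)\|w-z\|.$$
Taking $w=x_k$ and then $w=y_k$ gives
$$\|y_k-z\|\le b\|x_k-z\|,\qquad \|x_{k+1}-z\|\le b^2\|x_k-z\|. \tag{9}$$

Let $J=G'(x_{k+1})$. Then $\|I-A_kJ\|\le b$ and $I-A_{k+1}J=(I-A_kJ)^4$. Hence
$$a_{k+1}\le b^4+(1+a_{k+1})h_{k+1}.$$
Moreover,
$$b^4+6h_{k+1}\le b^3+6b^2h_k\le(b+2h_k)^3=q_k^3<1.$$
These inequalities imply $a_{k+1}<1$, then $a_{k+1}\le b^4+2h_{k+1}$, and finally $q_{k+1}\le q_k^3$. Thus $q_k\le q^{3^k}$ for all $k$. Since $b\le q_k$, Equation (9) gives the claim. $\square$

The second lemma describes one cycle. Its iterates are numbered from zero, and its starting point is arbitrary.

**Lemma 2.** *Let $G$ act between Hilbert spaces $U$ and $V$. Put $K=G'(x_0)$ and $Z=(\ker K)^\perp$. Suppose that $\alpha,\sigma>0$ and*
$$\|G(x_0)\|\le d,\qquad \alpha\|K\|^2\le1,\qquad \|Kv\|\ge\sigma\|v\|\quad(v\in Z).$$
*Let $R=2d/\sigma$. Suppose that $G'$ exists and is $L$-Lipschitz on the ball $\|x-x_0\|\le2R$, and that*
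$$36Ld\le\alpha\sigma^4. \tag{10}$$
*Then there is $z\in x_0+Z$ with $\|z-x_0\|\le R$ and $K^*G(z)=0$. The iterates of Equation (3) for $G$, with $A_0=\alpha K^*$, stay in the above ball and satisfy*
$$\|x_k-z\|\le R\exp\big(-(3^k-1)\alpha\sigma^2/2\big). \tag{11}$$
*Furthermore,*
$$\|w-z\|\le2\|G(w)\|/\sigma\quad\text{if }w\in x_0+Z,\ \|w-x_0\|\le R. \tag{12}$$

**Proof.** The case $K=0$ is trivial. Otherwise, $\theta=\alpha\sigma^2\le1$ and $h=Ld/\sigma^2\le\theta/36$. The range of $K$ is closed, and its Moore–Penrose inverse satisfies $\|K^\dagger\|\le1/\sigma$.

Consider $H=K^\dagger G$ as a map from $x_0+Z$ to $Z$. Its derivative is $(L/\sigma)$-Lipschitz, and $H'(x_0)=I$. Thus $\|H'(x)-I\|\le2h\le1/2$ for $\|x-x_0\|\le R$. Since $\|H(x_0)\|\le R/2$, the map $x\mapsto x-H(x)$ is a contraction of this ball into itself. Its fixed point $z$ satisfies $K^\dagger G(z)=0$, or equivalently $K^*G(z)=0$. Also $\|H(w)\|\ge\|w-z\|/2$ on this ball, which proves Equation (12).

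Let $J=H'(z)$ and $\tilde G=J^{-1}H$. Since $K^*=K^*KK^\dagger$, we can write
$$A_0=\tilde A_0J^{-1}K^\dagger,\qquad \tilde A_0=\alpha K^*KJ:Z\to Z.$$
Equation (3) preserves the factorization $A_k=\tilde A_kJ^{-1}K^\dagger$, and $(x_k,\tilde A_k)$ are the iterates for $\tilde G$. On $Z$ we have $\|I-\alpha K^*K\|\le1-\theta$. Lemma 1 therefore applies with $\ell=2L/\sigma$ and
$$q\le(1-\theta)+2h+4\ell R=1-\theta+18h\le1-\theta/2.$$
This proves Equation (11), and the iterates stay within $R$ of $z$. $\square$

The operators $K^\dagger$ and $J^{-1}$ occur only in the analysis.

**Proof of Theorem 1.** Take $\tau=1$, so that $N_i=M_i$ and $N_{i+1}=N_i^2$. Put $z_i=x_{k_i}$ and $\delta_i=\|z_i-p\|$. We prove by induction that
$$z_i\in\operatorname{ran}P_{N_i},\qquad \delta_i\le N_i^{-6}.$$
This holds for $i=0$. Suppose it holds for $i$, and write $N=N_i\ge(10C)^6$.

Let $G$ be the restriction of $F$ to $U=\operatorname{ran}P_N$, and let $K=G'(z_i)$. By Equation (6),
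$$\|Kv\|\ge\Big(\frac1{CN}-C\delta_i\Big)\|v\|\ge\frac{\|v\|}{2CN},\qquad v\in U.$$
The reset in Equation (5) equals $K^*/N$. We apply Lemma 2 with $Z=U$ and
$$\alpha=\frac1N,\quad\sigma=\frac1{2CN},\quad L=C,\quad d=C\delta_i,\quad R=4C^2N\delta_i.$$
The required ball lies in $D$, and Equation (10) follows from $576C^6\le N$. At the end of the cycle, Equation (11) gives
$$\|z_{i+1}-z\|\le R\exp\Big(-\frac{N^5-1}{8C^2N^3}\Big)\le e^{-N}.$$
The point $w=P_Np$ satisfies $\|w-z_i\|\le\delta_i\le R$ and $\|G(w)\|\le C\omega(N)$. By Equation (12),
$$\delta_{i+1}\le e^{-N}+(4C^2N+1)\omega(N)\le e^{-N}+\tfrac12N^2\omega(N). \tag{13}$$
Since $\omega(N)\le N^{-14}$, the right side is at most $N^{-12}=N_{i+1}^{-6}$. Also $z_{i+1}\in U$, so the induction step is proved.

For $k_{i+1}\le k<k_{i+2}$, Lemma 2 and Equation (13) yield
$$\|x_k-p\|\le(1+8C^2N^2)\delta_{i+1}\le N^5(\omega(N)+e^{-N}).$$
Here $k<20n2^i$, so $N>3^{k/20}$. This proves Equation (7). The remaining statements follow by inserting $\omega(N)\le N^{-s}\|p\|_s$ or Equation (8). $\square$

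## 3. SLC Study under Nash–Moser Hypotheses

We now allow $F'(x)$ to have a kernel, and we do not assume that a solution exists. The difficulty is that the adjoint selects corrections of least norm, and these need not be smooth even when smooth corrections exist. We therefore take the adjoint in weighted norms. Using the same weight in $X$ and $Y$ keeps the condition number in cycle $i$ below a fixed power of $M_i$, however high the regularity.

**Theorem 2.** *Let $20\tau\le\bar s\le\infty$, and let $C_s\ge1$ be nondecreasing in $s$. Assume the following, where $s$ ranges over the finite numbers in $[0,\bar s]$.*

*(1) For band-limited $x,\tilde x\in D$ and band-limited $v$, with $h=x-\tilde x$,*
$$\begin{aligned}
\|F(x)\|_s&\le C_s(1+\|x\|_s),\\
\|F'(x)v\|_s&\le C_s(\|v\|_s+\|x\|_s\|v\|),\\
\|(F'(x)-F'(\tilde x))v\|_s&\le C_s\big(\|h\|_s\|v\|+\|h\|\|v\|_s+(\|x\|_s+\|\tilde x\|_s)\|h\|\|v\|\big).
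\end{aligned}\tag{14}$$

*(2) For every band-limited $x$ with $\|x\|_\tau<1$ and every band-limited $y\in Y$, there is $w\in X$ such that*
$$\begin{aligned}
\|w\|_s&\le C_s(\|y\|_{s+\tau}+\|x\|_{s+\tau}\|y\|_\tau),\\
\|F'(x)w-y\|&\le C_0\|F(x)\|_\tau\|y\|_\tau,\\
\|F'(x)w-y\|_s&\le C_s\big(\|F(x)\|_\tau\|y\|_{s+\tau}+(1+\|x\|_{s+\tau})\|y\|_\tau\big).
\end{aligned}\tag{15}$$

*(3) $3^n\ge(10C_{20\tau})^6$ and $\|F(0)\|\le3^{-6n}$.*

*Set $r_0=20\tau$. Given $r_i$, let $r'=\min\{r_i+\tau,\bar s\}$. Set $r_{i+1}=r'$ if $(10C_{r'})^6\le M_{i+1}$, and $r_{i+1}=r_i$ otherwise. Use the resets*
$$A_{k_i}=M_i^{-1}\,W_i^{-1}P_{N_i^2}\,F'(x_{k_i})^*\,W_iP_{N_i},\qquad W_i=I+(\Lambda^2/N_i)^{r_i}. \tag{16}$$

*Then the method in Equation (3) is well defined and converges to a solution $p$ of Equation (1). For every finite $s\le\bar s$ and $0\le t<s-11\tau$,*
$$\|x_k-p\|_t=O\big(3^{-k(s-t-11\tau)/(20\tau)}\big). \tag{17}$$
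*If $\bar s=\infty$, the error in every $X_t$ decays faster than any geometric progression.*

Assumption (2) holds if $F'(x)$ has a tame right inverse [11]. It also allows approximate right inverses of the kind introduced by Zehnder [12]. The method is never given the vector $w$. The factor $W_i^{-1}$ is an explicit scalar function of $\Lambda$, which is a Fourier multiplier in the periodic case.

**Proof.** Take $\tau=1$. By construction, $(10C_{r_i})^6\le N_i$ and $20\le r_i\le20+i$. Every finite $s\le\bar s$ satisfies $s\le r_i$ for large $i$.

Put $z_i=x_{k_i}$. We prove by induction that $z_i\in\operatorname{ran}P_{N_i}$ and
$$\|z_i\|_1\le\sum_{j<i}N_j^{-4},\qquad \|z_i\|_{r_i}\le N_i^4,\qquad \|F(z_i)\|\le N_i^{4-r_i/2}. \tag{18}$$
The sum is less than $1/2$. For $i=0$, the claim follows from assumption (3). Suppose it holds for $i$, and write
$$N=N_i,\quad r=r_i,\quad C=C_r,\quad\eta=N^{-r/2},\quad\mu=N^4\eta\le N^{-6}.$$

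*Step 1: bounds in the weighted norms.* On both $X_r$ and $Y_r$, define
$$|v|^2=\|v\|^2+\eta^2\|v\|_r^2=\|W_i^{1/2}v\|^2.$$
The spectral theorem gives
$$\|v\|_t\le N^{t/2}|v|\quad(0\le t\le r),\qquad |P_Ng|\le2N^{r/2}\|g\|. \tag{19}$$
Equip $U=P_{N^2}X$ and $V=P_NY$ with $|\cdot|$. Let $G=P_NF|_U$ and $K=G'(z_i)$. The adjoint of $K$ in these norms is $W_i^{-1}P_{N^2}F'(z_i)^*W_i$. Equation (3) preserves the relations $A_k=A_kP_N$ and $\operatorname{ran}A_k\subset U$. Hence the $i$th cycle is the iteration of Lemma 2 for $G$, with $\alpha=1/N$.

By Equations (14) and (18),
$$|F(z_i)|\le\mu+C(\eta+\mu)\le3C\mu=:d.$$
If $x\in U$ and $|x-z_i|\le1/4$, then $\|x\|<1$ and $\eta\|x\|_r\le1$. Equation (14), used at $s=0$ and $s=r$, shows that on this ball $G'$ has norm at most $3C$ and Lipschitz constant at most $L=6C$.

*Step 2: $K$ is onto.* Let $y\in V$, and take $w$ from assumption (2) at $x=z_i$. Both $y$ and $z_i$ lie in the range of $P_N$, so
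$$\|w\|\le2CN|y|,\qquad \eta\|w\|_r\le C(N+N^2\mu)|y|\le2CN|y|.$$
Thus $v=P_{N^2}w$ satisfies $|v|\le3CN|y|$, and
$$\|w-v\|\le N^{-2r}\|w\|_r\le2CN^{1-3r/2}|y|.$$
By Equation (14) and density, $\|F'(z_i)\|\le2C$ in the original norms. Equation (19) now gives
$$|P_NF'(z_i)(w-v)|\le8C^2N^{1-r}|y|.$$
Next, $\|F(z_i)\|_1\le Nd$ by Equation (19). The last two estimates in Equation (15) give
$$\|F'(z_i)w-y\|\le CN^2d\,|y|,\qquad \eta\|F'(z_i)w-y\|_r\le CN^2(d+2\mu)|y|\le2CN^2d\,|y|.$$
Consequently,
$$|Kv-y|\le(8C^2N^{1-r}+9C^2N^2\mu)|y|\le\tfrac12|y|.$$
Repeat this construction for $y-Kv$ and sum the resulting series. Every $y\in V$ then has a preimage of norm at most $6CN|y|$. So $K$ is onto and is bounded below on $(\ker K)^\perp$ by $\sigma=1/(6CN)$.

*Step 3: the cycle.* We have $\alpha(3C)^2\le1$ and
$$36Ld\le648C^2N^{-6}\le\frac1{1296C^4N^5}=\alpha\sigma^4,$$
because $648\cdot1296<10^6$. Moreover,
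$$2R=4d/\sigma=72C^2N\mu\le N^{3/2}\mu<1/4.$$
Lemma 2 applies, and $G(z)=0$ because $K$ is onto. By Equation (11),
$$\|P_NF(z_{i+1})\|\le3CR\exp\Big(-\frac{N^5-1}{72C^2N^3}\Big)\le e^{-N}\le N^{-r}. \tag{20}$$
The last inequality uses $r\le20+i\le\sqrt N\le N/\ln N$. For $k_i\le k\le k_{i+1}$, we have $|x_k-z_i|\le2R$, and hence
$$\|x_k-z_i\|_t\le N^{(t+11-r)/2},\qquad0\le t\le r. \tag{21}$$

*Step 4: closing the induction.* We have $z_{i+1}\in U=\operatorname{ran}P_{N_{i+1}}$. Equation (21) with $t=1$ gives the first bound in Equation (18). Also,
$$\|z_{i+1}\|_r\le N^4+2R/\eta\le73C^2N^5.$$
Since $r_{i+1}\le r+1$, it follows that
$$\|z_{i+1}\|_{r_{i+1}}\le73C^2N^7\le N^8=N_{i+1}^4.$$
Finally, by Equations (14) and (20),
$$\|F(z_{i+1})\|\le N^{-r}+N^{-r}C(1+73C^2N^5)\le N^{6-r}\le N_{i+1}^{4-r_{i+1}/2}.$$
This proves Equation (18) for $i+1$.

By Equation (21), $x_k$ converges in $X_1$ to a point $p$ with $\|p\|_1\le1/2$. Equation (18) gives $F(p)=0$. Let $s,t$ be as in the theorem. For large $i$ and $k$ in the $i$th cycle, summing Equation (21) over this and all later cycles gives
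$$\|x_k-p\|_t=O\big(N_i^{-(s-t-11)/2}\big).$$
Since $k<10n2^i$, we have $N_i>3^{k/10}$, and Equation (17) follows. $\square$

## 4. Lower Bounds for Methods with Approximation of Inverse Operator

In the examples of this section, $X=Y$. A *computation* starts with the vector $0$ and all bounded functions of $\Lambda$. Linear combinations of available vectors, linear combinations of available operators, and adjoints are free. Each of the following counts as one *operation*:

- multiplying two available operators;
- applying an available operator to an available vector;
- evaluating $F$ or $F'$ at an available point of $D$.

All choices, including the scalar coefficients, may depend on $F$ in any way. Line searches and Krylov coefficients are therefore covered. Our method uses nine operations per step and at most three more per reset.

Call a problem *admissible* if it has exactly one solution $p$ in $D$, this solution lies in $X_{20\tau}$, and the following holds for some $n$. The hypotheses of Theorem 1 are satisfied, and so are those of Theorem 2 for every $\bar s\ge20\tau$ such that $p\in X_s$ for all finite $s\le\bar s$.

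For the constructions, take $\tau=3$. Let $H=\ell^2(\mathbb N_0)\otimes\ell^2(\mathbb Z)$, with standard basis $b_j\otimes e_l$, and let $X=\mathbb R\oplus H$. Set $\Lambda=1$ on $\mathbb R$ and $\Lambda=2^j$ on the $j$th *shell* $b_j\otimes\ell^2(\mathbb Z)$. Let $S$ be the shift $Se_l=e_{l+1}$.

**Lemma 3.** *Let $T(t)$, $|t|<1$, be operators on $H$. Assume the following for every $s\ge0$, with bounds independent of $t$ and nondecreasing in $s$.*

*(1) In the operator norm of $H_s$, $T$ is differentiable, $T$ and $T'$ are bounded, and $T'$ is Lipschitz.*

*(2) $T(t)$ is a bijection of $\bigcap_sH_s$, and $\|v\|_{s-3}\le C_s\|T(t)v\|_s$ on this space.*

*Put $\Phi(t,u)=(t,T(t)u)$. Then $F=\Phi-\Phi(p)$ is admissible whenever $\|p\|_{60}$ is small enough.*

**Proof.** We have
$$F'(t,u)(a,v)=(a,\ T(t)v+aT'(t)u). \tag{22}$$
Assumption (1) gives Equation (14) and assumption (1) of Theorem 1. For $y=(a,g)$, the vector
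$$w=\big(a,\ T(t)^{-1}(g-aT'(t)u)\big)$$
satisfies Equation (15), with $F'(t,u)w=y$.

The estimate in assumption (2) at $s=0$ extends to $H$ by density. It shows that $\Phi$ is injective and, with Equation (22), gives Equation (6). If $\|p\|_{60}\le1$, all constants for $s\le60$ can be chosen independently of $p$. Choose $n$ from these constants. Since $\|F(0)\|=O(\|p\|)$, both smallness conditions hold for small $\|p\|_{60}$. $\square$

**Theorem 3.** *For every $\tau>0$, there are an admissible problem with a band-limited solution $p$ and a number $c>0$ such that $\|x-p\|\ge c$ for every vector $x$ computed without adjoints. This remains true if the unbounded operator $F'(0)^{-1}$ is supplied.*

**Proof.** Choose a smooth function $\vartheta$ on $[1/2,1]$, equal to $\pi/2$ near $1/2$ and to $0$ near $1$. For $2^{-j-1}\le t\le2^{-j}$, let $Q(t)$ be the orthogonal projection onto the line spanned by
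$$\cos\vartheta(2^jt)\,b_j+\sin\vartheta(2^jt)\,b_{j+1}.$$
These pieces join smoothly for $t>0$. Put $Q(t)=0$ for $t\le0$, and define
$$T(t)=\Lambda^{-2}\big(I+Q(t)\otimes(S-I)\big).$$
For $t>0$, the projection $Q(t)$ involves only two adjacent shells, on which $\Lambda$ is comparable to $1/t$. Hence the $m$th derivative of $T(t)-T(0)$ has norm $O(2^st^{2-m})$ on $H_s$, for $m=0,1,2$. Moreover,
$$T(t)^{-1}=\big(I+Q(t)\otimes(S^{-1}-I)\big)\Lambda^2,$$
and the first factor is bounded on each $H_s$, $s\in\mathbb R$, uniformly in $t$. Thus Lemma 3 applies.

For large $j$, take $c=2^{-61j}$ and $p=(2^{-j},\,c\,b_j\otimes e_{-1})$. The problem is admissible, and
$$\Phi(p)=(2^{-j},\,4^{-j}c\,b_j\otimes e_0).$$
Let $X^+$ be the closed span of $\mathbb R$ and all $b_i\otimes e_l$ with $l\ge0$. It contains $\Phi(p)$, so $F$ maps $D\cap X^+$ into $X^+$. By Equation (22), $X^+$ is invariant under $F'(x)$ for $x\in D\cap X^+$. It is also invariant under functions of $\Lambda$, including $F'(0)^{-1}=\Lambda^2$ on its domain. By induction, every vector computed without adjoints lies in $X^+$. The distance from $p$ to $X^+$ is $c$. $\square$

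In particular, Equations (2) and (3) fail on this problem when started from $A_0=F'(0)^{-1}$, whatever smoothing by functions of $\Lambda$ is inserted. We next allow adjoints.

**Theorem 4.** *Let $\tau>0$, and let $c_j>0$ satisfy $\sum_{j\ge1}2^{120j}c_j^2<\infty$. For every sufficiently large $j_0$, there is an admissible problem with the following properties.*

*(1) Its solution $p$ consists of one component at $\Lambda=1$ and, for each $j\ge j_0$, a component of norm $c_j$ at $\Lambda=2^{3j/\tau}$.*

*(2) Every vector $x$ computed in at most $m$ operations satisfies*
$$\|x-p\|\ge c_j(1-2^{-j})^{2^m},\qquad j\ge j_0. \tag{23}$$
*In particular, $\|x-p\|\ge c_m/4$ for $m\ge j_0$.*

**Proof.** Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\rho_j=1-2^{-j}$. On the $j$th shell, define
$$T(t)=4^{-j}\big(I-\varphi(2^jt)\rho_jS\big).$$
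These blocks and their first two derivatives are bounded uniformly in $j$ and $t$. Their inverses have norm at most $8^j$. Thus Lemma 3 applies.

The vectors $g_j=(1-\rho_j^2)^{1/2}\sum_{l\ge0}\rho_j^le_l$ have norm one. Take
$$p=\Big(2^{-j_0},\ \sum_{j\ge j_0}c_j\,b_j\otimes g_j\Big).$$
Since $\|p\|_{60}\to0$ as $j_0\to\infty$, the problem is admissible for large $j_0$.

Let $X^{(d)}$ be the closed span of $\mathbb R$ and all $b_j\otimes e_l$ with $|l|\le d$. Because $(I-\rho_jS)g_j$ is a multiple of $e_0$, we have $\Phi(p)\in X^{(0)}$. Say that a vector has *width* at most $d$ if it lies in $X^{(d)}$. Say that an operator has width at most $d$ if it and its adjoint map $X^{(l)}$ into $X^{(l+d)}$ for all $l\ge0$.

The initial objects have width zero, and free steps do not increase the largest width. Suppose that all available objects have width at most $d$. A product, or an application to a vector, has width at most $2d$. A value of $F$ has width at most $d+1$. So does a value of $F'$, by Equation (22) and the formula
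$$F'(t,u)^*(a,g)=\big(a+\langle T'(t)u,g\rangle,\ T(t)^*g\big).$$
Each operation therefore raises the largest width from $d$ to at most $2d+1$. After $m$ operations, it is at most $2^m-1$.

The part of $g_j$ with $l\ge2^m$ has norm $\rho_j^{2^m}$, which proves Equation (23). The last claim follows from $(1-2^{-m})^{2^m}\ge1/4$ for $m\ge1$. $\square$

**Corollary 1.** *There are absolute constants $0<c_-<c_+$ with the following property. Fix $\tau>0$, and consider any of these classes with its function $\Psi$.*

*(1) The problems of Theorem 1 with $p\in X_s$, or those of Theorem 2 with $\bar s=s$, where $20\tau\le s<\infty$:*
$$\Psi(\varepsilon)=(\tau/s)\log(1/\varepsilon).$$

*(2) The problems of Theorem 1 that satisfy Equation (8) with a given $\gamma$:*
$$\Psi(\varepsilon)=(1+\gamma\tau)\log\log(1/\varepsilon).$$

*On every problem of the class, the corresponding method reaches error $\varepsilon$ in $X$ within $c_+\Psi(\varepsilon)$ operations. On some problem of the class, every computation needs at least $c_-\Psi(\varepsilon)$ operations. Both statements hold for all $\varepsilon$ below a threshold depending on the problem.*

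*Moreover, there is an admissible problem with $p\in\bigcap_sX_s$ on which no method using a bounded number of operations per step has R-order greater than one.*

**Proof.** The upper bounds follow from Theorems 1 and 2, since $s-11\tau\ge9s/20$.

For class (1), take $c_j=2^{-3js/\tau}/j$ in Theorem 4. Then $p\in X_s$, and reaching error $\varepsilon$ requires
$$m\ge(1-o(1))\frac{\tau}{3s}\log_2\frac1\varepsilon.$$

For class (2), take $c_j=\exp(-2^{3j/(\gamma\tau)})$, so that Equation (8) holds. Equation (23), with $j=j_0$ and with $j=m$, gives
$$m\ge(1-o(1))\max\{1,\gamma\tau/3\}\log_2\log\frac1\varepsilon.$$
The maximum is at least $(1+\gamma\tau)/4$.

For the last statement, take $c_j=2^{-j^2}$. With at most $B$ operations per step, the error after $k$ steps is at least $2^{-B^2k^2}/4$ for large $k$. $\square$

Newton's method with exact linear solves terminates in two steps on the problems constructed in Theorems 3 and 4. Its first step finds $t$, and its second finds $u$. The slow convergence is thus caused by avoiding inversion.

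## 5. Examples

We verify the hypotheses for two classical problems. No numerical experiments are reported.

**Example 1.** *Invariant curves of twist maps.* Let $g$ be real analytic on $\mathbb T=\mathbb R/\mathbb Z$, with mean zero. Let $\beta$ satisfy $|e^{2\pi\mathrm ij\beta}-1|\ge c|j|^{-\nu}$ for $j\ne0$. Write $u^\pm(\theta)=u(\theta\pm\beta)$, and set
$$F(u)=u^+-2u+u^--\lambda\,g(\theta+u).$$
Let $Y=H^1(\mathbb T)$, let $X$ be its subspace of functions with mean zero, and let $\Lambda=(I-\partial_\theta^2)^{1/2}$. Assumption (1) of Theorem 1 holds uniformly for $|\lambda|\le1$.

By the invariant curve theorem [22], for small $\lambda$ there is a real analytic solution $p\in X$. It tends to zero uniformly in a fixed complex strip as $\lambda\to0$.

To check Equation (6), put $f=1+p'$, so that $f^+-2f+f^-=\lambda g'(\theta+p)f$. For $v=fw\in X$, this gives the identity used in [22],
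$$f\,F'(p)v=\psi-\psi^-,\qquad\psi=ff^+(w^+-w).$$
The Diophantine condition bounds the nonconstant part of $\psi$ in $H^{1-\nu}$ by a multiple of $\|F'(p)v\|_{H^1}$. The relation $\int\psi/(ff^+)=0$ then bounds its mean. The same argument, with $\int fw=0$, bounds $w$, and hence $v$, in $H^{1-2\nu}$. The constants are uniform for small $\lambda$, because $f\to1$ in every $C^m$.

Theorem 1 therefore applies for small $\lambda$, with $\tau=2\nu$ and $\gamma=1$. The invariant curve is computed with R-order greater than one, without division by any small divisor.

**Example 2.** *Nash's perturbation problem* [10]. Let $f_0:\mathbb T^d\to\mathbb R^q$ be smooth and free. This means that the vectors $\partial_af_0$ and $\partial_a\partial_bf_0$, $a\le b$, are linearly independent at each point. Fix an integer $m>d/2$ and a small $\kappa>0$. For a smooth metric $g$, set
$$F(u)=(\partial_af\cdot\partial_bf-g_{ab})_{a\le b},\qquad f=f_0+\kappa u,$$
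with $X=H^{m+1}$, $Y=H^m$ and $\Lambda=(I-\Delta)^{1/2}$.

For $\|u\|_2<1$, the map $f$ is uniformly free. The pointwise least-norm solution of
$$\partial_af\cdot w=0,\qquad-2\kappa\,\partial_a\partial_bf\cdot w=y_{ab}$$
satisfies $F'(u)w=y$. The Sobolev product and composition inequalities give Equations (14) and (15), with $\tau=2$ and $\bar s=\infty$. Thus Theorem 2 applies if $g$ is close enough in $H^{m+40}$ to the metric induced by $f_0$. The maps $f_0+\kappa x_k$ converge in $C^\infty$ to an isometric immersion.

## 6. Conclusions

With occasional resets to a smoothed adjoint, the method in Equation (3) converges for equations with loss of derivatives, under the local hypotheses of Theorem 1 or the tame hypotheses of Theorem 2. In the model of Section 4, adjoints cannot be dispensed with, and the worst-case operation counts cannot be improved by more than an absolute factor. The familiar principle that approximating the inverse preserves the order of Newton's method fails once derivatives are lost. At bounded cost per step, the best guaranteed convergence is linear for finite regularity. For the Gevrey problems of Theorem 1, the logarithm of the best guaranteed R-order is comparable to $1/(1+\gamma\tau)$.

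The numerical constants have not been optimized. The lower bounds use nonanalytic operators and infinite-dimensional eigenspaces of $\Lambda$, so they do not exclude better methods for problems with additional structure.
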